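# Not-So-Nearly-Minimal-Size Program Inference Without Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Case, Jain and Suraj studied the learning of programs whose size is within a lim-computable *fudge factor* of minimal. They required fudge factors to be monotone, and found that a fixed finite number of mind changes in the fudge factor then adds no learning power. Similar plateaus occur throughout the constructive ordinals. We ask whether the missing levels appear when monotonicity is dropped. In every Kolmogorov numbering they all do: learning power increases strictly at every ordinal notation. The hypothesis on the numbering is sharp. If translations may lengthen programs by an unbounded computable amount, however slowly growing, then the plateaus can be made to begin at any prescribed nonzero notation. In particular, the finite hierarchy can have any positive finite height. In every acceptable system, if two consecutive finite levels add nothing, then no later finite level adds anything. Finally, one mind change, with a free choice of system, has exactly the power of ω mind changes in a monotone fudge factor.

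## 1 Introduction

Freivalds [Fre75] introduced the requirement that a learner's final program be within a computable function, the fudge factor, of minimal size. This requirement costs learning power [Kin74, Che82]. Case, Jain and Suraj [CJS95] recovered part of the loss by allowing the procedure for the fudge factor to change its mind, with an ordinal notation bounding the changes. Their later paper with Ambainis [ACJS04] extends the resulting hierarchies and proves some of them tight.

The authors of [CJS95] report that they had hoped for a hierarchy at the finite levels. They proved instead that all these levels coincide. More generally, nothing is gained from a notation $u$ until $u\times_o w$, where $w$ is a notation for $\omega$. Their proof depends on a convention that they adopted partly to make the criteria independent of the programming system: fudge factors are monotone. Their fudge factors are applied to minimal programs, so the convention hides whatever a minimal program reveals apart from its magnitude. We ask what the hierarchy looks like without it.

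The answer depends on how economically the programming system can simulate other systems.

- In every Kolmogorov numbering, that is, every system which simulates each other system with boundedly many extra bits, the hierarchy is strict at *every* notation (Theorem 3). This also yields a system independent hierarchy that is strict at every notation (Corollary 1).
- Any unbounded allowance of extra bits permits the plateaus to return, beginning at any nonzero notation we choose (Theorem 5). Below $\omega^\omega$, for the notations built from $w$, we determine exactly which separations hold in all systems (Corollary 3).
- The union over all systems of the non-monotone level $w^m$ is exactly the monotone level $w^{m+1}$ (Theorem 6).
- In any system, two consecutive equalities between finite levels force all later ones (Theorem 7).

We know of no earlier study of these non-monotone criteria. The closest work concerns learning *exactly* minimal programs. Freivalds [Fre75, Fre90] showed that this depends on the system, and Freivalds and Jain [FJ97] proved separations for it in every Kolmogorov numbering. Counting short programs, and rearranging a numbering to control its minimal programs, are techniques from that area. Our diagonal construction adapts the cancellation arguments of [Che82, CJS95].

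## 2 Notation

$N$ is the set of natural numbers, $\mathcal R$ the set of total computable functions, and $\langle\cdot,\cdot\rangle$ a computable pairing. The symbol $\subset$ denotes proper inclusion. We write $\eta=^n f$ if $\eta$ is undefined or different from $f$ on at most $n$ arguments. The initial segment of $f$ of length $t$ is $f[t]$. A finite segment $\sigma$ has length $|\sigma|$, and $\sigma0^\infty$ is its extension by zeros.

A *programming system* $\varphi$ is an effective list $\varphi_0,\varphi_1,\dots$ of partial computable functions. A *translation* of a system $\nu$ into $\varphi$ is a computable $\tau$ with $\varphi_{\tau(x)}=\nu_x$ for all $x$. The system $\varphi$ is *acceptable* if every system translates into it. $\mathrm{MinProg}_\varphi(f)$ is the least $i$ with $\varphi_i=f$.

The letter $\ell$ ranges over positive, non-decreasing computable functions. We say that $\varphi$ has *overhead* $\ell$ if every system has a translation $\tau$ into $\varphi$ satisfying
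$$\tau(x)\le C(x+1)\ell(x)$$
for some constant $C$ and all $x$. Translation then adds at most $\log_2\ell(x)+O(1)$ bits. The systems of constant overhead are the *Kolmogorov numberings*. Such numberings exist [Sch74].

A *learning machine* is a total computable map from finite segments to $N$. We write $\mathbf M(f)$ for $\lim_t\mathbf M(f[t])$ when this limit exists. Clocked simulation gives an effective list $\mathbf M_0,\mathbf M_1,\dots$ in which every machine has a *representative*, that is, a machine with the same limit wherever the original converges. It likewise gives an effective list of total computable binary functions that contains an approximation to every lim-computable function.

Kleene's $\mathbf O$ is fixed once and does not vary with $\varphi$. We identify natural numbers with their notations. Fix a notation $w$ for $\omega$, and put $w^0=1$, $w^1=w$, and $w^{m+1}=w^m\times_o w$ for $m\ge1$. We need the following facts; see [Rog67] and [CJS95, Section 6.2].

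**Fact 1**

(a) The notations $\le_o v$ are well-ordered by $<_o$. They and their ordering are r.e., uniformly in $v\in\mathbf O$.

(b) The notations $\le_o v+_o u$ are those $<_o v$, followed by the notations $v+_o u'$ with $u'\le_o u$, in the order of $u'$.

(c) For $u\ne0$ and $k\ge1$, we have $u\times_o1=u$ and $u\times_o(k+1)=(u\times_o k)+_o u$. Every notation below $u\times_o w$ is below some $u\times_o k$.

(d) There is an effective order isomorphism between the notations below $w^m$ and $N^m$ with the lexicographic order.

Coordinatewise addition in (d) defines the *natural sum* of notations below $w^m$. This sum is below $w^m$ and is strictly increasing in each summand.

## 3 Monotone Fudge Factors

**Definition 1** ([CJS95]) A *$u$-approximation* is a pair of total computable functions $(h,c)$, the *value* and the *counter*, such that, for all $x,t$,

(a) $c(x,0)=u$ and $c(x,t+1)\le_o c(x,t)$;

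(b) $h(x,t+1)\ne h(x,t)$ implies $c(x,t+1)<_o c(x,t)$.

Its limit $x\mapsto\lim_t h(x,t)$ is called *$\lim_u$-computable*.

The $\lim_u$-computable functions are closed under composition on either side with computable functions, and under definition by finitely many decidable cases. They are $\lim_v$-computable whenever $u\le_o v$. For finite $d,d'$, the maximum of a $\lim_d$-computable and a $\lim_{d'}$-computable function is $\lim_{d+d'}$-computable.

**Definition 2** ([Fre75, Che82, CJS95]) Suppose $\varphi$ is acceptable and $\mathcal S\subseteq\mathcal R$.

(a) $\mathbf M$ *$n$-identifies $\mathcal S$ with fudge factor $g$* if, for every $f\in\mathcal S$, $\mathbf M(f)$ exists, $\varphi_{\mathbf M(f)}=^n f$, and $\mathbf M(f)\le g(\mathrm{MinProg}_\varphi(f))$. If the last condition is omitted, we say simply that $\mathbf M$ *$n$-identifies* $\mathcal S$.

(b) $\mathbf{Lim}_u\mathbf{Mex}^n$ consists of the classes that can be $n$-identified with a non-decreasing $\lim_u$-computable fudge factor.

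We omit $n$ when it is $0$, and write $\mathbf{Mex}$ for $\mathbf{Lim}_0\mathbf{Mex}$. These criteria do not depend on $\varphi$.

**Theorem 1** ([CJS95])

(a) $\mathbf{Lim}_d\mathbf{Mex}=\mathbf{Mex}$ for all $d\in N$.

(b) If $u\le_o u'<_o u\times_o w$, then $\mathbf{Lim}_u\mathbf{Mex}^n=\mathbf{Lim}_{u'}\mathbf{Mex}^n$.

(c) $\mathbf{Lim}_{w^{m+1}}\mathbf{Mex}-\mathbf{Lim}_{w^m}\mathbf{Mex}^n\ne\emptyset$.

The next lemma isolates a part of the argument for (b) that does not need monotonicity.

**Lemma 1** Suppose $u\ne0$ and $k\ge1$. A $(u\times_o k)$-approximation can be converted, uniformly in it and in $k$, into $k$ many $u$-approximations such that, at each argument, one of them has the original limit.

PROOF. We use induction on $k$, the case $k=1$ being trivial. Put $v=u\times_o k$ and consider a $(v+_o u)$-approximation. By Fact 1 we can tell whether its current counter is below $v$, and otherwise write that counter as $v+_o u'$.

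Form a $u$-approximation which copies the original value, with counter $u'$, and freezes if the original counter falls below $v$. Form also a $v$-approximation which shows value $0$ and counter $v$ until that event, and copies the original afterwards. At each argument one of these has the right limit. Apply the inductive hypothesis to the second. ∎

## 4 Non-Monotone Fudge Factors

**Definition 3** Suppose $\varphi$ is acceptable.

(a) $\mathbf{Free}^\varphi_u\mathbf{Mex}^n$ consists of the classes that can be $n$-identified with an arbitrary $\lim_u$-computable fudge factor.

(b) $\mathbf{All}_u\mathbf{Mex}$ consists of the classes $\mathcal S$ for which there are a machine $\mathbf M$ identifying $\mathcal S$ and a $\lim_u$-computable $g$ such that $\mathbf M(f)\le g(i)$ for every $f\in\mathcal S$ and *every* $i$ with $\varphi_i=f$.

For non-decreasing $g$, the size conditions in (a) and (b) are equivalent. Part (b) is a second way to obtain system independence.

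**Proposition 1** $\mathbf{All}_u\mathbf{Mex}$ does not depend on $\varphi$, and
$$\mathbf{Lim}_u\mathbf{Mex}\subseteq\mathbf{All}_u\mathbf{Mex}\subseteq\mathbf{Free}^\varphi_u\mathbf{Mex}.$$
For $u=0$ all three equal $\mathbf{Mex}$.

PROOF. Suppose $\tau$ translates $\varphi$ into another acceptable system and $\tau'$ translates back. Replace $\mathbf M$ by $\tau\circ\mathbf M$, and $g(i)$ by $\max\{\tau(p)\mid p\le g(\tau'(i))\}$. This proves independence. The inclusions are immediate. Finally, every computable function is bounded by a non-decreasing computable function. ∎

For finite numbers of mind changes, our question has the following answer.

**Theorem 2**

(a) For every acceptable $\varphi$,
$$\mathbf{Mex}\subset\mathbf{Free}^\varphi_1\mathbf{Mex}\subseteq\mathbf{Free}^\varphi_2\mathbf{Mex}\subseteq\cdots\subseteq\mathbf{Lim}_w\mathbf{Mex}.$$

(b) If $\varphi$ is a Kolmogorov numbering, all these inclusions are proper.

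(c) For every $d\ge1$ and unbounded $\ell$, there is a $\varphi$ of overhead $\ell$ such that
$$\mathbf{Free}^\varphi_0\mathbf{Mex}\subset\cdots\subset\mathbf{Free}^\varphi_d\mathbf{Mex}=\mathbf{Free}^\varphi_{d+1}\mathbf{Mex}=\cdots.$$

Theorem 2 is contained in Theorems 3–6 below. Their proofs use the known fact that an upper bound on a program suffices for learning [FW79]. We include the amalgamation argument (cf. [CS83]) in order to record the size bound.

**Lemma 2** For each acceptable $\varphi$ there is a non-decreasing computable $r$ with the following property. For every machine $\mathbf L$ there is a machine $\mathbf L'$ such that, whenever $\mathbf L(f)$ exists and is at least $\mathrm{MinProg}_\varphi(f)$, the machine $\mathbf L'$ identifies $f$ and $\mathbf L'(f)\le r(\mathbf L(f))$.

PROOF. For finite $D$, let $\mathrm{amal}(D)$ be a program, found effectively from $D$, which dovetails the programs in $D$ and returns the first answer. Let $\mathbf L'(f[t])=\mathrm{amal}(D)$, where $D$ consists of those $i\le\mathbf L(f[t])$ that do not contradict $f[t]$ within $t$ steps. The set $D$ stabilizes. Its final members give no wrong answers, and one of them computes $f$. Take $r(b)=\max\{\mathrm{amal}(D)\mid D\subseteq\{0,\dots,b\}\}$. ∎

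## 5 Strict Hierarchies

**Definition 4** An acceptable system $\varphi$ *separates* a notation $v\ne0$ if
$$\mathbf{All}_v\mathbf{Mex}-\bigcup_{u<_o v}\ \bigcup_{n\in N}\mathbf{Free}^\varphi_u\mathbf{Mex}^n\ne\emptyset.$$

### 5.1 A Diagonal Construction

Let $\mathcal Z_v$ be the set of limits of $v$-approximations whose initial value is $0$ at every argument. Given $\varphi$ and total functions $b$ and $R$, put
$$\mathcal C(b,R)=\{f\in\mathcal R\mid b(z)>0\text{ and }\mathrm{MinProg}_\varphi(f)\le R(z,b(z)),\text{ where }z=f(0)\}.$$

**Lemma 3** Suppose $v\ne0$, $b\in\mathcal Z_v$, and $R$ is computable.

(a) Let $\eta$ be partial computable. The function equal to $R(z,b(\eta(z)))$ when $\eta(z)$ is defined and $b(\eta(z))>0$, and equal to $0$ otherwise, belongs to $\mathcal Z_v$, uniformly in the data.

(b) If $\varphi$ is acceptable, then $\mathcal C(b,R)\in\mathbf{All}_v\mathbf{Mex}$.

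(c) Uniformly in $v$, there is a $G_v\in\mathcal Z_v$ such that, for every $u<_o v$ and $\lim_u$-computable $g$, some $e$ satisfies $G_v(\langle e,i\rangle)=g(i)+1$ for all $i$. We call such an $e$ a *code* for $g$.

PROOF. (a) Let $(h,c)$ witness $b\in\mathcal Z_v$. Start with value $0$ and counter $v$, and keep them until $\eta(z)$ is seen to converge, say to $x$. From then on, at time $t$, show counter $c(x,t)$ and value $R(z,h(x,t))$, or value $0$ if $h(x,t)=0$. If the value changes at the switch, then $h(x,t)\ne h(x,0)$, so $c(x,t)<_o v$ as required.

(b) Let $B(z)=R(z,b(z))$ if $b(z)>0$, and $B(z)=0$ otherwise. By (a), $B\in\mathcal Z_v$. By (a) again, so is the function $B'(i)=B(\varphi_i(0))$, taken to be $0$ if $\varphi_i(0)$ diverges. Apply Lemma 2 to a machine converging to $B(f(0))$, and use the fudge factor $r\circ B'$.

(c) List all pairs $(h_e,c_e)$ of partial computable functions. Call $t$ *certified* for $(e,i)$ if both functions are defined at $(i,s)$ for all $s\le t$, and
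$$v>_o c_e(i,0)\ge_o\cdots\ge_o c_e(i,t),$$
with strict descent wherever $h_e(i,\cdot)$ changes. Certification is r.e. by Fact 1(a). At $\langle e,i\rangle$, start with value $0$ and counter $v$. Once something has been certified, show $h_e(i,t)+1$ and $c_e(i,t)$, where $t$ is the largest number certified so far. ∎

The next lemma forces several learners at once to converge to large programs on the same function.

**Lemma 4** Let $\varphi$ be acceptable. Suppose that from $z$ we can compute numbers $n_z$ and $k_z\ge1$ and machines $\mathbf M_{z,j}$ for $j<k_z$. Suppose also that $b_j(z)=\lim_t b_j(z,t)$, where $b_j(z,t)$ is computable in $j,z,t$. Then there are a system $\nu$, functions $f_z\in\mathcal R$, and a computable $R$, non-decreasing in its second argument, such that the following hold for every $z$.

(a) $\nu_z\subseteq f_z$ and $\nu_z(0)=z$. The function $f_z$ has finite support, and its table of nonzero values is computable in the limit from $z$.

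(b) $\mathrm{MinProg}_\varphi(f_z)\le R(z,\max_{j<k_z}b_j(z))$.

(c) Suppose that each $\mathbf M_{z,j}$ $n_z$-identifies the functions $f\in\mathcal C(b_j,R)$ with $f(0)=z$. Then $\nu_z=f_z$, and, for every $j<k_z$ with $b_j(z)>0$,
$$f_z\in\mathcal C(b_j,R)\quad\text{and}\quad\mathbf M_{z,j}(f_z)\ge b_j(z).$$

The construction of $\nu$ is effective in an algorithm for $\varphi$, and does not use acceptability.

PROOF. Fix $z$. Let $\sigma_0$ be the segment of length one with value $z$. Initially no program has been *hit*. Go to stage $0$.

**Begin stage $s$**

Let $j=s\bmod k_z$, $p=\mathbf M_{z,j}(\sigma_s)$, and $\rho=\sigma_s0^\infty$. For $t=|\sigma_s|+1,|\sigma_s|+2,\dots$, do the following.

1. If $p\ge b_j(z,t)$ or $\mathbf M_{z,j}(\rho[t])\ne p$, let $\sigma_{s+1}=\rho[t]$ and go to stage $s+1$.
2. Otherwise, suppose $p$ has been hit at most $n_z$ times, and $\varphi_p(y)$ converges within $t$ steps for some $y$ with $|\sigma_s|\le y<t$. For the least such $y$, let $\sigma_{s+1}$ be $\rho[y]$ followed by $\varphi_p(y)+1$. Declare $p$ hit and go to stage $s+1$.

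**End stage $s$**

Let $\nu_z=\bigcup_s\sigma_s$. Put $f_z=\nu_z$ if all stages end, and $f_z=\sigma_s0^\infty$ if stage $s$ does not end.

The numbers $b_j(z,t)$, for $j<k_z$ and $t\in N$, are bounded. Hence there are only finitely many hits. The function $\sigma_s0^\infty$ changes only at a hit, which proves (a). Each hit of $p$ gives $\varphi_p$ an error on $f_z$ at a new argument.

Define $\theta_{z,p,q}(y)$ as follows. Run the construction until the search variable $t$ exceeds $y$ during a stage $s'$ whose program is $p$ and which began with $p$ hit exactly $q$ times. Then output $(\sigma_{s'}0^\infty)(y)$. Using acceptability, let $R(z,b)$ be the maximum of the $\varphi$-translations of $\nu_z$ and of all $\theta_{z,p,q}$ with $p\le b$ and $q\le n_z+1$.

*Case 1: Some stage $s$ does not end.*

Let $j,p$ belong to that stage. Then $\mathbf M_{z,j}(f_z)=p<b_j(z)$. Either $p$ has been hit $n_z+1$ times, or $\varphi_p(y)$ diverges for all $y\ge|\sigma_s|$. Thus $\mathbf M_{z,j}$ does not $n_z$-identify $f_z$.

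Let $q$ be the final number of hits of $p$. Stage $s$ ensures that $\theta_{z,p,q}$ is total. A stage $s'$ used in computing $\theta_{z,p,q}(y)$ cannot end with a hit. So it either never ends, or ends in step 1 with $t>y$. In both cases the output is $f_z(y)$. Therefore $\mathrm{MinProg}_\varphi(f_z)\le R(z,b_j(z))$. This proves (b). It also shows that $f_z\in\mathcal C(b_j,R)$, so the hypothesis of (c) fails.

*Case 2: Every stage ends.*

Now $\nu_z=f_z$, so $\mathrm{MinProg}_\varphi(f_z)\le R(z,0)$. This gives (b) and the memberships in (c). Under the hypothesis of (c), $\mathbf M_{z,j}(f_z)$ therefore exists whenever $b_j(z)>0$.

Suppose it is less than $b_j(z)$. Choose $s\equiv j\pmod{k_z}$ after all hits, and so large that $\mathbf M_{z,j}(f_z[t])$ and $b_j(z,t)$ are constant for $t\ge|\sigma_s|$. Stage $s$ ends in step 1, at some $t$ with $\rho[t]=f_z[t]$. But neither condition of step 1 holds at that $t$, a contradiction. ∎

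### 5.2 Separations

To exceed a fudge factor at the minimal program of $f_z$, we would like to know which program that is. Following several candidates with one function $b$ would multiply the mind changes. In a Kolmogorov numbering we can keep the number of candidates bounded and devote a separate class to each.

**Theorem 3** Every Kolmogorov numbering separates every notation $v\ne0$.

PROOF. Let $\varphi$ be a Kolmogorov numbering. Partition $N$ into the intervals
$$I_m=\{z\mid2^m\le z+1<2^{m+1}\}.$$
Effectively assign one tuple
$$(C,n,a_0,\dots,a_{2C-1},e_0,\dots,e_{2C-1}),\qquad C\ge1,$$
to each interval, so that every such tuple is used.

Suppose $z\in I_m$ and $I_m$ has the displayed tuple. The *candidates* for $z$ are the programs $i<C2^{m+1}$ with $\varphi_i(0)=z$. Enumerate them without repetition as $i_0(z),i_1(z),\dots$. Put $n_z=n$, $k_z=2C$, and $\mathbf M_{z,j}=\mathbf M_{a_j}$. Define
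$$b_j(z)=\begin{cases}G_v(\langle e_j,i_j(z)\rangle)&\text{if }j<2C\text{ and }i_j(z)\text{ is defined},\\0&\text{otherwise.}\end{cases}$$
By Lemma 3(a), $b_j\in\mathcal Z_v$ uniformly in $j$. Apply Lemma 4, and let $\mathcal S_j=\mathcal C(b_j,R)$. By Lemma 3(b), every $\mathcal S_j$ is in $\mathbf{All}_v\mathbf{Mex}$.

The system $\nu$ is now fixed, and it treats all tuples. Choose an integer $C\ge1$ and a translation $\tau$ of $\nu$ into $\varphi$ with $\tau(z)\le C(z+1)$. We show that one of $\mathcal S_0,\dots,\mathcal S_{2C-1}$ witnesses the theorem.

Suppose by way of contradiction that none does. Then there is an $n$ such that each of these classes $\mathcal S_j$ is $n$-identified by some $\mathbf M_{a_j}$, with a fudge factor $g_j$ that is $\lim_{u_j}$-computable for some $u_j<_o v$. Let $e_j$ be a code for $g_j$, and let $I_m$ be an interval assigned the resulting tuple.

Different members of $I_m$ have disjoint sets of candidates. There are $2^m$ members and at most $C2^{m+1}$ candidates altogether. Hence some $z\in I_m$ has at most $2C$ candidates.

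By Lemma 4(c), $\nu_z=f_z$. Consequently
$$i=\mathrm{MinProg}_\varphi(f_z)\le\tau(z)<C2^{m+1},$$
and $i$ is a candidate for $z$. Thus $i=i_j(z)$ for some $j<2C$, and $b_j(z)=g_j(i)+1$. Lemma 4(c) now gives $f_z\in\mathcal S_j$ and $\mathbf M_{a_j}(f_z)>g_j(i)$, a contradiction. ∎

Since Kolmogorov numberings exist, Proposition 1 gives a system independent hierarchy with no plateaus.

**Corollary 1** If $u<_o v$, then $\mathbf{All}_u\mathbf{Mex}\subset\mathbf{All}_v\mathbf{Mex}$.

At the powers of $w$, one function can follow any finite number of candidates, and no restriction on overhead is needed.

**Theorem 4** Every acceptable system separates $w^m$, for every $m\ge0$.

PROOF. Put $v=w^m$. Read each $z$ as a tuple $(n,a,e,p)$, and put $n_z=n$, $k_z=1$, and $\mathbf M_{z,0}=\mathbf M_a$.

Approximate $b_0(z)$ as follows. Keep value $0$ and counter $v$ until $\varphi_p(z)$ has converged and the counters for all $G_v(\langle e,i\rangle)$ with $i\le\varphi_p(z)$ are below $v$. From then on show the maximum of their current values and the natural sum of their counters. Thus $b_0\in\mathcal Z_v$. Apply Lemma 4. By Lemma 3(b), $\mathcal C(b_0,R)\in\mathbf{All}_v\mathbf{Mex}$.

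Suppose $\mathbf M_a$ $n$-identifies this class with a $\lim_u$-computable fudge factor $g$, where $u<_o v$. Let $e$ be a code for $g$, let $\varphi_p$ be a translation of $\nu$ into $\varphi$, and let $z$ code $(n,a,e,p)$. Then $b_0(z)>g(i)$ for all $i\le\varphi_p(z)$. By Lemma 4(c), $f_z$ is in the class, its minimal program is at most $\varphi_p(z)$, and $\mathbf M_a(f_z)\ge b_0(z)$. This is a contradiction. ∎

## 6 Collapsing Hierarchies

Unbounded overhead lets a system keep many copies of each program and choose which copy becomes minimal. The choice can indicate which of two fudge factors is relevant, and it can do so for all learners and all pairs of fudge factors simultaneously.

**Theorem 5** Suppose $v\ne0$ is a notation and $\ell$ is unbounded. There is a system $\varphi$ of overhead $\ell$ such that

(a) $\varphi$ separates every $v'$ with $0<_o v'\le_o v$;

(b) for all $n$, if $v\le_o u\le_o u'<_o u\times_o w$, then $\mathbf{Free}^\varphi_u\mathbf{Mex}^n=\mathbf{Free}^\varphi_{u'}\mathbf{Mex}^n$.

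PROOF. Fix a Kolmogorov numbering $\kappa$.

*Layout of the programs.* Put $s_0=1$ and $s_e=(2s_{e-1}+1)s_{e-1}$ for $e\ge1$. An *$e$-cell* is an interval of length $s_e$. For $e\ge1$, it is divided into $2s_{e-1}+1$ consecutive $(e-1)$-cells, its *children*. Call the first child $Y_*$. Label the others, in a fixed order, as $Y_{a,i}$ with $a\in\{0,1\}$ and $i\in Y_*$.

Let $E(x)$ be the largest $e$ with $s_e\le\ell(\lfloor\sqrt x\rfloor)$. The function $E$ is computable, non-decreasing and unbounded. *Block $x$* consists of an $E(x)$-cell followed by one further index, which will compute $\kappa_x$.

Lay out blocks $0,1,2,\dots$ in order. After each block, if the block indices so far outnumber the special indices so far, insert a *special interval* $\{P,\dots,2P\}$, where $P$ is the first unused index. Infinitely many special intervals are inserted.

Let $Q$ and $T$ count the block indices and special indices used so far. An insertion occurs only when $T<Q$, and replaces $T$ by $2T+Q+1\le3Q$. Thus $T\le3Q$ always, and the last index of block $x$ is less than
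$$4\sum_{y\le x}(s_{E(y)}+1)\le8(x+1)\ell(\lfloor\sqrt x\rfloor).$$
Compose this translation of $\kappa$ with a linearly bounded translation into $\kappa$. Since $\sqrt{C(x+1)}\le x$ for large $x$, we see that $\varphi$ has overhead $\ell$, however the remaining programs are effectively defined.

*Programs in the cells.* Using the lists of Section 2, effectively enumerate all triples $(\mathbf L_e,h_e^0,h_e^1)$, $e\ge1$, consisting of one listed machine and two listed binary functions.

If $\kappa_x[t]$ is defined, select an index in the cell of block $x$ by descending through its subcells. On reaching an $e$-cell with $e\ge1$, look for $a\in\{0,1\}$ and $i\in Y_*$ such that
$$\mathbf L_e(\kappa_x[t])\le h_e^a(i,t).$$
If there is such a pair, enter $Y_{a,i}$ for the least one. Otherwise enter $Y_*$. The descent ends at a single index, which is *selected at time $t$*.

For $j$ in the cell, let $\varphi_j(y)=\kappa_x(y)$ if $j$ is selected at some time $t>y$. Otherwise $\varphi_j(y)$ diverges.

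*Special programs.* Effectively assign tuples $(v',n,a,e)$, with $0<_o v'\le_o v$, to the special intervals, using every such tuple. For $z$ in an interval with this tuple, put
$$n_z=n,\qquad\mathbf M_{z,0}=\mathbf M_a,\qquad b(z)=G_{v'}(\langle e,z\rangle).$$
For all other $z$, put $n_z=0$, $\mathbf M_{z,0}=\mathbf M_0$, and $b(z)=0$. Then $b\in\mathcal Z_v$.

Carry out the construction of Lemma 4 with $k_z=1$ and $b_0=b$, and let $\varphi_z=\nu_z$ for special $z$. That construction needs an algorithm for $\varphi$, which Kleene's recursion theorem supplies. The resulting $\varphi$ is acceptable, so Lemma 4 applies and yields $R$.

*Proof of (a).* Fix $v'$. Let $b'$ agree with $b$ on the special intervals whose tuple begins with $v'$, and let it be $0$ elsewhere. Then $b'\in\mathcal Z_{v'}$, so $\mathcal C(b',R)\in\mathbf{All}_{v'}\mathbf{Mex}$.

Suppose $\mathbf M_a$ $n$-identifies this class with a $\lim_u$-computable fudge factor $g$, where $u<_o v'$. Let $e$ be a code for $g$ in $G_{v'}$, and let $\{P,\dots,2P\}$ be an interval assigned $(v',n,a,e)$. Some $z$ in this interval differs from every defined value $\varphi_i(0)$ with $i<P$. Also, $\varphi_i(0)=i$ throughout the interval.

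By Lemma 4(c), $\varphi_z=f_z\in\mathcal C(b',R)$ and $\mathbf M_a(f_z)\ge b(z)=g(z)+1$. But the choice of $z$ gives $\mathrm{MinProg}_\varphi(f_z)=z$, a contradiction.

For (b), we first show how to merge two fudge factors.

**Claim 1** Let $\mathbf M$ be a machine and let $g^0,g^1$ be $\lim_u$-computable. There is a $\lim_u$-computable $g'$ such that, whenever $j=\mathrm{MinProg}_\varphi(f)$ lies in a block and $\mathbf M(f)$ exists,
$$\mathbf M(f)\le\max(g^0(j),g^1(j))\quad\Longrightarrow\quad\mathbf M(f)\le g'(j).$$

PROOF. Choose $e$ so that $\mathbf L_e$ represents $\mathbf M$ and $h_e^a$ converges to $g^a$ for $a=0,1$. On the finitely many blocks with $E(x)<e$, let $g'=\max(g^0,g^1)$. If $j$ lies in the child $Y_{a,i}$ of an $e$-cell of any other block, let $g'(j)=g^a(i)$. Let $g'$ be $0$ elsewhere. This function is $\lim_u$-computable.

Suppose $j=\mathrm{MinProg}_\varphi(f)$ lies in block $x$ with $E(x)\ge e$, and the antecedent holds. Since $\varphi_j\subseteq\kappa_x$, we have $\kappa_x=f$. An index in the cell computes $f$ exactly when it is selected infinitely often, and at least one index is. So $j$ lies in the cell and is selected infinitely often.

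Take a time $t$ at which $j$ is selected, so late that $\mathbf L_e(f[t])$ and all $h_e^a(i,t)$ with $i$ in the block have reached their limits. Consider the $e$-cell containing $j$. If the descent entered $Y_*$, then $\mathbf M(f)>g^a(i)$ for both $a$ and all $i\in Y_*$. Taking $i=j$ contradicts the antecedent. Hence the descent entered some $Y_{a,i}$, and $\mathbf M(f)\le g^a(i)=g'(j)$. □

*Proof of (b).* Suppose $\mathbf M$ witnesses $\mathcal S\in\mathbf{Free}^\varphi_{u'}\mathbf{Mex}^n$. By Fact 1(c) and Lemma 1, its fudge factor is bounded by the maximum of finitely many $\lim_u$-computable functions.

On input $f$, put $z=f(0)$. By Lemma 4(a), we can decide in the limit whether $f=f_z$, by comparing $f[t]$ with the current table for $f_z$. By Lemmas 2 and 4(b), there is therefore a machine $\mathbf M'$ with the following behavior. If $f=f_z$, it converges to a program for $f$ that is at most $r(R(z,b(z)))$. Otherwise it eventually follows $\mathbf M$. In particular, $\mathbf M'$ $n$-identifies $\mathcal S$.

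The function sending $j$ to $r(R(z,b(z)))$, where $z=\varphi_j(0)$, and to $0$ if $\varphi_j(0)$ diverges, is the maximum of two $\lim_u$-computable functions. The first has value $r(R(z,0))$ when $z$ is defined, and needs one mind change. The second has value $r(R(z,b(z)))$ when $z$ is defined and $b(z)>0$, and is in $\mathcal Z_v$ by two applications of Lemma 3(a). Both are $0$ otherwise.

Thus $\mathbf M'$ also has a fudge factor on $\mathcal S$ that is a finite maximum of $\lim_u$-computable functions. Repeated use of Claim 1 gives a single $\lim_u$-computable $g'$ that works for all $f\in\mathcal S$ whose minimal program lies in a block.

If the minimal program of $f$ is a special index $z$, then $f=\nu_z=f_z$. So it suffices to redefine $g'(z)=r(R(z,b(z)))$ for special $z$. Since $v\le_o u$, the result is still $\lim_u$-computable. Hence $\mathcal S\in\mathbf{Free}^\varphi_u\mathbf{Mex}^n$. ∎

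Theorem 3, and Theorem 5 with $v=1$, locate the threshold exactly.

**Corollary 2** The following are equivalent.

(a) $\ell$ is bounded.

(b) Every system of overhead $\ell$ separates every nonzero notation.

(c) Every system $\varphi$ of overhead $\ell$ satisfies $\mathbf{Free}^\varphi_1\mathbf{Mex}\ne\mathbf{Free}^\varphi_2\mathbf{Mex}$.

**Corollary 3** Suppose $u<_o u'<_o w^k$ for some $k$. Then $\mathbf{Free}^\varphi_u\mathbf{Mex}\subset\mathbf{Free}^\varphi_{u'}\mathbf{Mex}$ for every acceptable $\varphi$ if and only if $u<_o w^m\le_o u'$ for some $m\ge0$.

PROOF. If there is such an $m$, use Theorem 4. Otherwise $w^m\le_o u<_o u'<_o w^{m+1}$ for some $m$, and Theorem 5 with $v=1$ gives a system in which the two levels coincide. ∎

## 7 Further Comparisons

In Section 7.1 we let the programming system depend on the class to be learned. In Section 7.2 we show that a partial collapse propagates upward in every system.

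### 7.1 Choosing the Programming System

**Lemma 5** Let $\kappa$ be acceptable, $k$ a positive computable function, and $\gamma$ a $\lim_u$-computable function. Suppose $\mathbf M$ identifies $\mathcal S$ in $\kappa$ with fudge factor $x\mapsto\max_{j<k(x)}\gamma(\langle x,j\rangle)$. Then $\mathcal S\in\mathbf{Free}^\varphi_u\mathbf{Mex}$ for some acceptable $\varphi$. If $\kappa$ is a Kolmogorov numbering and $k$ is constant, then $\varphi$ can be a Kolmogorov numbering.

PROOF. For $x=0,1,\dots$, lay out consecutive indices $i_{x,0},\dots,i_{x,k(x)-1},\tau(x)$. Let $\varphi_{\tau(x)}=\kappa_x$. At time $t$, select the least $j<k(x)$ that maximizes the current approximation to $\gamma(\langle x,j\rangle)$. Program $i_{x,j}$, on input $y$, waits until $j$ is selected at some time $t>y$, and then computes $\kappa_x(y)$.

The selection converges to a maximizer $j(x)$, and the other programs $i_{x,j}$ have finite domains. Hence, if $x=\mathrm{MinProg}_\kappa(f)$, then $\mathrm{MinProg}_\varphi(f)=i_{x,j(x)}$. Since $\tau$ is increasing, $\tau\circ\mathbf M$ identifies $\mathcal S$ with the fudge factor that sends $i_{x,j}$ to $\tau(\gamma(\langle x,j\rangle))$ and is $0$ elsewhere. If $k$ is constant, $\tau$ is linear. ∎

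**Theorem 6** For every $m\ge0$,
$$\mathbf{Lim}_{w^{m+1}}\mathbf{Mex}=\bigcup_{\varphi\text{ acceptable}}\mathbf{Free}^\varphi_{w^m}\mathbf{Mex}.$$

PROOF. ($\supseteq$) Replace a $\lim_{w^m}$-computable fudge factor $g$ by $x\mapsto\max_{i\le x}g(i)$. This function is non-decreasing. The natural sum of the $x+1$ counters, taken below $w^{m+1}$, shows that it is $\lim_{w^{m+1}}$-computable.

($\subseteq$) Suppose $\mathcal S$ is identified in $\kappa$ with a non-decreasing fudge factor $g$ having a $w^{m+1}$-approximation. If the counter ever drops at only finitely many arguments, then $g$ is computable and we are done.

Otherwise, given $x$, search for $y\ge x$, a time $t$, and a number $k(x)\ge1$ such that the counter at $(y,t)$ is below $w^m\times_o k(x)$. Apply Lemma 1 to the approximation of $g(y)$ from time $t$ on, with its initial counter reset to $w^m\times_o k(x)$. By uniformity, we obtain a $\lim_{w^m}$-computable $\gamma$ with
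$$g(x)\le g(y)\le\max_{j<k(x)}\gamma(\langle x,j\rangle).$$
Lemma 5 completes the proof. ∎

The witness in Theorem 3 depends on the numbering. This cannot be avoided.

**Corollary 4** Suppose $u\ne0$. Every class in $\mathbf{All}_{u+_o1}\mathbf{Mex}$ belongs to $\mathbf{Free}^\varphi_u\mathbf{Mex}$ for some Kolmogorov numbering $\varphi$. Hence $\mathbf{Free}^\varphi_u\mathbf{Mex}$ is not the same for all Kolmogorov numberings.

PROOF. Since $u+_o1\le_o u\times_o2$, Lemmas 1 and 5 give the first assertion. Theorem 3 then gives the second. ∎

### 7.2 Upward Collapse

Fix an acceptable $\varphi$. Write $\mathbf F_d$ for $\mathbf{Free}^\varphi_d\mathbf{Mex}$, and $\mu(f)$ for $\mathrm{MinProg}_\varphi(f)$.

**Theorem 7** Suppose $d\ge1$.

(a) If $\mathbf F_d=\mathbf F_{d+2}$, then $\mathbf F_d=\mathbf F_k$ for all finite $k\ge d$.

(b) If $\mathbf F_1=\mathbf F_2$, then $\mathbf F_1=\mathbf F_k$ for all finite $k\ge1$.

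PROOF. Both parts use the following decomposition.

**Claim 2** Suppose $k\ge d+2$, $\mathbf F_{k-1}=\mathbf F_d$, and $\mathcal S\in\mathbf F_k$. From the graph of $f\in\mathcal S$ one can compute in the limit a set $J(f)\subseteq\{1,\dots,k\}$ of size $k-2$, in such a way that each class $\mathcal X_a=\{f\in\mathcal S\mid a\in J(f)\}$ is in $\mathbf F_d$.

PROOF. By Lemma 1, some $\mathbf M$ identifies $\mathcal S$ with fudge factor $\max(g_1,\dots,g_k)$, where each $g_a$ is $\lim_1$-computable. Put
$$\mathcal S_a=\{f\in\mathcal S\mid\mathbf M(f)\le\max_{b\ne a}g_b(\mu(f))\}.$$
This class is in $\mathbf F_{k-1}$. So it is identified by some $\mathbf L_a$ with a $\lim_d$-computable fudge factor $\gamma_a$. Each $f\in\mathcal S$ belongs to all but at most one $\mathcal S_a$. If $f\notin\mathcal S_a$, then $\mathbf M(f)\le g_a(\mu(f))$.

On input $f$, cycle through the sets of $k-1$ machines $\mathbf L_a$, moving on whenever a member of the current set changes its mind. This process stops at a set whose members all converge. Delete a member with least limit, breaking ties by index, and let $J(f)$ be the set of remaining indices. At most one of the limits is less than $\mu(f)$, so $\mathbf L_a(f)\ge\mu(f)$ for every $a\in J(f)$.

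It follows that, for $f\in\mathcal X_a$,
$$\mu(f)\le\min(\mathbf M(f),\mathbf L_a(f))\le\max(\gamma_a(\mu(f)),g_a(\mu(f))).$$
By Lemma 2, $\mathcal X_a\in\mathbf F_{d+1}\subseteq\mathbf F_{k-1}=\mathbf F_d$. □

(a) Suppose inductively that $k\ge d+3$ and $\mathbf F_{k-1}=\mathbf F_d$. Apply Claim 2 to $\mathcal S\in\mathbf F_k$. Let $\mathbf M'_a$ identify $\mathcal X_a$ with a $\lim_d$-computable fudge factor $\delta_a$. A machine converging to
$$\min_{a\in J(f)}\mathbf M'_a(f)$$
identifies $\mathcal S$.

Approximate a fudge factor $\delta(i)$ as follows. Start with the maximum of the initial approximations to $\delta_1(i),\dots,\delta_k(i)$. Whenever at least $k-2$ of their current approximations exceed the present value, reset it to their maximum. Between successive settings, at least $k-2$ approximations change. The number of resets is therefore at most
$$\frac{kd}{k-2}<k.$$
In the limit, fewer than $k-2$ of the numbers $\delta_a(i)$ exceed $\delta(i)$. So some $a\in J(f)$ satisfies $\mathbf M'_a(f)\le\delta_a(\mu(f))\le\delta(\mu(f))$. Hence $\mathcal S\in\mathbf F_{k-1}=\mathbf F_d$.

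(b) Apply Claim 2 with $d=1$ and $k=3$ to $\mathcal S\in\mathbf F_3$. The classes $\mathcal X_1,\mathcal X_2,\mathcal X_3\in\mathbf F_1$ partition $\mathcal S$, and we can find the part containing $f$ in the limit. Following the appropriate machine, and taking the maximum of two fudge factors, gives $\mathcal X_1\cup\mathcal X_2\in\mathbf F_2=\mathbf F_1$. Repeating this with $\mathcal X_3$ gives $\mathcal S\in\mathbf F_1$. Thus $\mathbf F_3=\mathbf F_1$, and (a) applies. ∎

Two questions remain open. We do not know whether, for $d\ge2$, the single equality $\mathbf F_d=\mathbf F_{d+1}$ forces all later finite ones. If it does, Theorem 2 exhibits every possible shape of the finite hierarchy. We also do not know whether every acceptable system separates $u\times_o w$ for every notation $u\ne0$. Theorem 4 covers the powers of $w$.
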